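# Mean-Variance Investment and Risk Control with Booking Delays – A Phase Transition for the Forward Auxiliary Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Zou (2021) measure an insurer's risk by the distance of her terminal wealth from a forward auxiliary process that accumulates expected gains. In their constant-coefficient market with unconstrained strategies, we ask how the solution depends on the information with which these expectations are taken. Their time-consistent strategy is optimal exactly when this information reveals the return of the tangency portfolio. We then solve the problem when stock prices are seen at once and claims are booked after delays known to the insurer. The optimal excess value grows linearly in the horizon if the absolute Sharpe ratio of hedged underwriting is below a possibly infinite threshold, and exponentially if it is above. When the stock has no risk premium, the threshold is the minimal front speed of $v_t=v_{\xi\xi}+F(v)$, where $F$ is the variance-weighted distribution function of the delays. If $F'(0)$ is finite and $F(x)\le F'(0)x$, the threshold is $2\sqrt{F'(0)}$ for every risk premium.

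## 1 Introduction

An insurer's result is commonly judged against a plan, which records what her business was expected to earn. Whoever updates the plan sees market prices immediately, but may see a claim only when it enters the books. The insurer can react to the claim in the meantime. This paper determines what that head start is worth under a mean-variance (MV) criterion.

Dynamic MV problems have two standard solutions. Let $\kappa$ be the squared Sharpe ratio of the market, $T$ the horizon and $\theta$ the risk aversion. The precommitment strategy (Zhou and Li, 2000) improves on risk-free investment by $(e^{\kappa T}-1)/(2\theta)$. The time-consistent strategy (Basak and Chabakauri, 2010; Zeng and Li, 2011; Björk et al., 2017) improves on it by $\kappa T/(2\theta)$.

Yang (2020) and Shen and Zou (2021) reach the second strategy by replacing expected wealth with an auxiliary process $Y$ that runs forward in time. Their definition of $Y$ contains the *expected* control, whereas their Hamilton-Jacobi-Bellman (HJB) equation contains the *realized* control. These correspond to no information and to full information. We ask what $Y$ must know for the time-consistent strategy to be optimal, and whether the value is linear or exponential in $T$ when $Y$ learns everything, but late.

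Linear-quadratic problems with conditional expectations have been solved when the conditioning is on a common noise (Pham, 2016; Hounkpe et al., 2026), on a Markov chain (Guo et al., 2026), or on the information at the initial time (Wang and Yong, 2025). Delays in the controller's own information or actions are studied by Saporito and Zhang (2019), Lefebvre and Miller (2021) and Dolinsky (2026). It is also known that dynamic trading can inflate a measured Sharpe ratio (Goetzmann et al., 2007; Cvitanić et al., 2008). To our knowledge, the question above has not been considered. Our contributions are as follows.

- For every subfiltration used by $Y$, there is a unique optimal strategy, and the value lies between the two classical values. We characterize when the time-consistent strategy is optimal (Theorem 3.1).
- For arbitrary booking delays that are functions of the claim mark, we obtain the optimal strategy and the value from one nonlocal Riccati-type equation (Theorem 3.2).
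- For such delays, a threshold separates linear from exponential growth. It is finite exactly when $F(x)/x$ is bounded. We find the slope below the threshold and, if $F(x)/x$ has a limit at $0$, the exponent above it (Theorem 3.3).
- Without a stock risk premium, the threshold is a minimal travelling-front speed. Under the Kolmogorov-Petrovsky-Piskunov (KPP) condition $F(x)\le F'(0)x$, and for any risk premium, it depends on $F'(0)$ alone (Theorem 3.4).

Section 2 sets up the model, and Section 3 states the results. Section 4 compares them with earlier formulations, Section 5 gives numerical values, and Section 6 concludes. The proofs are in Appendix A.

## 2 The Framework

### 2.1 The Market Model

We use the market of Shen and Zou (2021). Let $W_1,W_2$ be Brownian motions and $N$ a Poisson random measure with compensator $\lambda\,dt\,dF_Z(z)$, all independent. Write $\widetilde N$ for the compensated measure and $\mathbb F=(\mathcal F_t)$ for the augmented filtration they generate. The interest rate is $r$. The stock price and the liabilities per policy satisfy

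$$dS=S(\mu\,dt+\sigma\,dW_1),\qquad dR=\alpha\,dt+\beta\big(\rho\,dW_1+\sqrt{1-\rho^2}\,dW_2\big)+\int\gamma(z)N(dt,dz),$$

with constant coefficients and $\sigma>0$. We assume that $\bar\gamma_j=\int\gamma^j\,dF_Z$ is finite for $j=1,2$, and that $\varsigma^2:=\beta^2(1-\rho^2)+\lambda\bar\gamma_2>0$.

The insurer holds the amount $\pi$ in the stock and writes $L$ policies at the premium rate $p$. Her wealth follows

$$dX=rX\,dt+\pi\big((\mu-r)dt+\sigma\,dW_1\big)+L(p\,dt-dR),\qquad X(0)=X_0.$$

**Definition 2.1.** A strategy $(\pi,L)$ is admissible if it is $\mathbb F$-predictable and $\mathbb E\int_0^T(\pi^2+L^2)\,dt<\infty$.

We identify a strategy with $u=(u_1,u_2)=e^{r(T-t)}(\sigma\pi-\rho\beta L,\ \varsigma L)$ and put

$$M_1=W_1,\qquad dM_2=-\frac1\varsigma\Big(\beta\sqrt{1-\rho^2}\,dW_2+\int\gamma(z)\widetilde N(dt,dz)\Big),$$

$$b_1=\frac{\mu-r}{\sigma},\qquad b_2=\frac{p-\alpha-\lambda\bar\gamma_1+\rho\beta b_1}{\varsigma},\qquad a=b_1^2,\quad k=b_2^2,\quad\kappa=a+k.$$

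The martingales $M_1,M_2$ are orthogonal, $\langle M_i\rangle_t=t$, and

$$X(T)=X_0e^{rT}+\int_0^Tu\cdot(b\,dt+dM).$$

Thus $b_1$ is the Sharpe ratio of the stock, and $b_2$ is that of underwriting once its stock exposure is hedged. We assume $k>0$ throughout. The time-consistent strategy of Shen and Zou is the tangency portfolio $u^{\rm tc}=b/\theta$.

### 2.2 The Problem

Let $\mathbb G=(\mathcal G_t)$ be a filtration with $\mathcal G_t\subset\mathcal F_t$ that contains the null sets. Define the auxiliary process by $Y(0)=X_0$ and

$$dY=\Big(rY+(\mu-r)\,\mathbb E[\pi(t)\mid\mathcal G_t]+(p-\alpha-\lambda\bar\gamma_1)\,\mathbb E[L(t)\mid\mathcal G_t]\Big)dt.$$

Integrands are identified $dt\otimes d\mathbb P$-a.e., and we use predictable versions.

**Problem 2.2.** Given $\theta>0$, maximize $\mathbb E\big[X(T)-\frac\theta2(X(T)-Y(T))^2\big]$ over admissible strategies.

Write $Q_t\xi=\xi-\mathbb E[\xi\mid\mathcal G_t]$, let $\|\cdot\|$ be the $L^2(\mathbb P)$ norm, and set

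$$\ell(u)=\mathbb E\int_0^Tb\cdot u\,dt,\qquad Au=X(T)-Y(T)=\int_0^Tu\cdot dM+\int_0^Tb\cdot Q_tu(t)\,dt.$$

The value of Problem 2.2 is $X_0e^{rT}+H(T)/(2\theta)$, where

$$H(T)=\sup_u\big\{2\ell(u)-\|Au\|^2\big\}.\tag{2.1}$$

A strategy $u$ attains (2.1) exactly when $u/\theta$ solves Problem 2.2.

**Definition 2.3 (Booking delays).** Let $\delta:\mathbb R\to[0,\infty)$ be Borel and let $\delta_0\in[0,\infty)$. The booking filtration $\mathcal G_t$ is generated by $W_1(s)$ for $s\le t$, by $W_2(s)$ for $s+\delta_0\le t$, and by the restriction of $N$ to $\{(s,z):s+\delta(z)\le t\}$. The variance-weighted delay distribution is

$$F(x)=\frac1{\varsigma^2}\Big(\beta^2(1-\rho^2)\mathbf 1_{\{\delta_0\le x\}}+\lambda\int\gamma^2(z)\mathbf 1_{\{\delta(z)\le x\}}\,dF_Z(z)\Big),\qquad x\ge0.$$

**Remark 2.4.** No randomness is added to the market. The delay is a function of the claim mark, so the insurer knows it when the claim occurs. Every distribution $F$ on $[0,\infty)$ arises in this way when $\beta=0$, $\gamma>0$ and $F_Z$ is continuous. The books reveal claims per policy, not the insurer's current positions. As in Shen and Zou (2021), $L$ may be negative. We solve the problem at time $0$ and do not claim that its solution is time-consistent for every $\mathbb G$.

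## 3 Main Results

### 3.1 General Information

**Theorem 3.1.** *For every $\mathbb G$, Problem 2.2 has a unique solution, and*

$$\kappa T\le H(T)\le e^{\kappa T}-1.$$

*The upper bound is attained when $\mathbb G$ is trivial. The lower bound is attained, or equivalently $u^{\rm tc}$ is optimal, if and only if $b\cdot M(t)$ is $\mathcal G_t$-measurable for a.e. $t\in[0,T]$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Explicit Solutions under Booking Delays

In the rest of Section 3, $\mathbb G$ is the booking filtration. For a Borel function $v\ge0$ on $[0,\infty)$, define the harmonic mean

$$\mathcal Kv(x)=\Big(\int_{[0,\infty)}\frac{F(dy)}{v(x\vee y)}\Big)^{-1},\qquad\text{and let}\qquad\mathcal Bv=av+k\,\mathcal Kv.$$

With these operators acting on the second variable, consider

$$w(\tau,x)=1+\int_0^{\tau\wedge x}(\mathcal Bw)(\tau-s,x-s)\,ds,\qquad\tau,x\ge0.\tag{3.1}$$

Here $\tau$ is the time to the horizon and $x$ is the time until booking. By Lemma A.1, there is a unique continuous solution $w\ge1$ that is bounded for bounded $\tau$. We call the nondecreasing function

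$$m(\tau)=(\mathcal Kw)(\tau,0)$$

the *underwriting multiplier*.

To state the optimal strategy, let $F_1$ be the unit mass at $0$ and let $F_2=F$. Splitting $M_i$ according to the delay gives orthogonal martingale measures $M_i(dt,dx)$ with intensities $dt\,F_i(dx)$. Explicitly, $M_1(dt,B)=\mathbf 1_B(0)\,dW_1$, and $M_2(dt,B)$ is obtained from $dM_2$ by multiplying $dW_2$ by $\mathbf 1_B(\delta_0)$ and $\gamma(z)$ by $\mathbf 1_B(\delta(z))$.

For a deterministic kernel $g$ of the variables $(t_j,i_j,x_j)_{j\le n}$, define the iterated integral

$$I_n(g)=\sum_{i_1,\dots,i_n\in\{1,2\}}\int_{0<t_1<\dots<t_n\le T}g\;M_{i_1}(dt_1,dx_1)\cdots M_{i_n}(dt_n,dx_n).$$

Put $e_0=t_1$ and $e_j=e_{j-1}\vee(t_j+x_j)$, so that the first $j$ shocks are all booked at time $e_j$. For $s\ge t$, let

$$\hat w_1(t,s)=w(T-t,s-t),\qquad\hat w_2(t,s)=(\mathcal Kw)(T-t,s-t).$$

Finally, set

$$f_n=(-1)^{n-1}\prod_{j=1}^nb_{i_j}\frac{\hat w_{i_j}(t_j,e_{j-1})}{\hat w_1(t_j,e_j)}\quad\text{if }t_j<e_{j-1}\text{ for }2\le j\le n,$$

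and $f_n=0$ otherwise.

**Theorem 3.2.** *Under booking delays, the optimal strategy is*

$$u_i^*(t)=\frac{b_i}\theta\Big[\hat w_i(t,t)-\sum_{n\ge1}I_n\big(f_n\mathbf 1_{\{t_n<t<e_n\}}\hat w_i(t,e_n)\big)\Big],\qquad i=1,2.\tag{3.2}$$

*Moreover,*

$$H(T)=aT+k\int_0^Tm(\tau)\,d\tau,\qquad\mathbb E[L^*(t)]=m(T-t)\,L^{\rm tc}(t).\tag{3.3}$$

*Proof.* See Appendix A.2. ∎

### 3.3 The Phase Transition

Fix $F$ and $a\ge0$, and let $k$ vary. For $0\le q<\kappa$, consider

$$\phi'=(\phi-F)\Big(a-q+\frac k\phi\Big).\tag{3.4}$$

Differential equations and inequalities are understood a.e., for locally absolutely continuous functions. We call $(q,k)$ *stable* if (3.4) has a solution $\phi:[0,\infty)\to(0,1]$. Such a solution is unique by Lemma A.2.

**Theorem 3.3.** *There is $k_*\in(0,\infty]$ such that $(0,k)$ is stable if and only if $k<k_*$. It is finite if and only if $\sup_{x>0}F(x)/x<\infty$.*

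1. *If $k<k_*$, then $m(\infty)=1/\phi(0)$ and $H(T)/T\to a+k/\phi(0)$, where $\phi$ is the above solution for $q=0$.*
2. *If $k\ge k_*$, then $H(T)/T\to\infty$.*
3. *If $k>k_*$, then $\liminf_{T\to\infty}T^{-1}\log H(T)>0$.*
4. *If $k>k_*$ and $\nu=\lim_{x\downarrow0}F(x)/x$ exists, then $k>4\nu$ and*

$$\lim_{T\to\infty}\frac{\log H(T)}T=\frac\Lambda2\Big(1+\sqrt{1-\frac{4\nu}k}\Big),\qquad\Lambda=\inf\big(\{q:(q,k)\text{ is stable}\}\cup\{\kappa\}\big).$$

*Proof.* See Appendix A.4. ∎

To identify $k_*$, we use the delay distribution as the reaction term in

$$v_t=v_{\xi\xi}+F(v).\tag{3.5}$$

A *front of speed $c>0$* is a solution $U(\xi+ct)$ such that $U>0$ on $\mathbb R$ and $U'$ is positive and bounded. Its profile satisfies $U''-cU'+F(U)=0$. Since $F(\infty)=1$, the profile grows linearly at $+\infty$ instead of saturating. We also define

$$\Theta(s)=\exp\Big(2\sqrt{\frac s{1-s}}\,\arcsin\sqrt s\Big),\qquad0<s<1.$$

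**Theorem 3.4.**

1. *Let $a=0$ and let $F$ be arbitrary. Then (3.5) has a front of speed $c$ if and only if $c\ge\sqrt{k_*}$.*
2. *Let $a\ge0$. Suppose that $\nu=\lim_{x\downarrow0}F(x)/x\in(0,\infty)$ and that $F(x)\le\nu x$ for all $x$. Then $k_*=4\nu$. At $k=4\nu$, we have $\liminf_{T\to\infty}T^{-1}\log H(T)\ge\nu/12$.*
3. *Under the assumptions of part 2, $m(\infty)\ge\Theta(k/(4\nu))$ for $k<4\nu$. Equality holds if $a=0$ and $F$ is uniform on $[0,1/\nu]$. If in addition to the assumptions of part 2 we have $F(x)=\nu x+O(x^2)$ at $0$, then*

$$\log m(\infty)=\pi\sqrt{\frac k{4\nu-k}}+O\Big(\log\frac1{4\nu-k}\Big)\qquad\text{as }k\uparrow4\nu,$$

*where $\pi=3.14\ldots$ in this formula.*

*Proof.* See Appendix A.5. ∎

Growth at the threshold is not always exponential, as a constant delay shows.

**Corollary 3.5.** *If all delays equal $\delta>0$, then $k_*=a/(e^{a\delta}-1)$, read as $1/\delta$ when $a=0$. For $k<k_*$, we have $m(\infty)=e^{a\delta}/(1-k/k_*)$. For $k=k_*$, $H(T)$ is of order $T^2$.*

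*Proof.* A solution of (3.4) with $q=0$ and values in $(0,1]$ equals $1$ on $[\delta,\infty)$, by uniqueness, and satisfies $\phi'=a\phi+k$ on $[0,\delta)$. This gives the first two claims. Since $(\mathcal Kw)(\tau,x)=w(\tau,\delta)=m(\tau)$ for $x\le\delta$, equation (3.1) yields

$$m(\tau)=e^{a(\tau\wedge\delta)}+k\int_0^{\tau\wedge\delta}e^{as}m(\tau-s)\,ds.$$

At $k=k_*$ the kernel has mass one. By the elementary renewal theorem, $m(\tau)$ is of order $\tau$. ∎

### 3.4 Economic Discussions

While a shock is unbooked, the insurer can adjust her positions against it without moving $Y$. The risk premium on this adjustment offsets part of the shock. The proof of Theorem 3.2 shows that a shock to be booked in $x$ time units enters $X(T)-Y(T)$ divided by $w(\tau,x)$. The adjustment creates new unbooked risk, which she offsets in turn. The series (3.2) records these successive rounds, and $k_*$ is the level at which their total effect ceases to be bounded in the horizon.

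The quickly booked claims have a strong influence on the outcome. If a fraction $F(0)>0$ of the insurance variance is booked at once, then $m\le1/F(0)$, because $w(\tau,0)=1$. Growth is then linear, however profitable the business is and however late the other claims are booked.

If the delay has a bounded nonincreasing density, Theorem 3.4 shows that the critical Sharpe ratio is twice the square root of the density at $0+$. It depends on neither the stock's Sharpe ratio nor the tail of the delay, and the mean delay may be infinite. In this class the exponential growth rate jumps at the threshold from zero to at least $\nu/12$.

## 4 Comparison Analysis

### 4.1 Comparison with Time-Consistent and Precommitment Strategies

When $\mathbb G$ is trivial, $Y(T)=\mathbb E[X(T)]$, and Problem 2.2 is the ordinary MV problem. Its solution is the precommitment strategy. The optimality of $u^{\rm tc}$ stated by Shen and Zou (2021), following Yang (2020), therefore fails if the deterministic definition of $Y$ is taken literally and random strategies are allowed. We do not use that statement.

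Their HJB equation and its solution are correct for $\mathbb G=\mathbb F$. In that case $\|Au\|^2=\mathbb E\int_0^T|u|^2dt$, which gives the mean-quadratic variation criterion studied by Wang and Forsyth (2012) and van Staden et al. (2019). Theorem 3.1 shows that observing the single process $b\cdot M$ is necessary and sufficient for their conclusion.

### 4.2 Comparison in Approach

Under conditioning on a common noise, the unobserved part of a past shock is never revealed. The state then splits into two parts, each with its own Riccati equation, as in Pham (2016). Under booking delays, it splits into a continuum of parts indexed by the booking date. The insurer has only one control $L$ for claims with all possible delays, and this produces the harmonic mean in (3.1).

Our dual martingale adapts the variance-optimal density of quadratic hedging (Schweizer, 1996). The phase-plane and barrier methods for fronts are classical (Kolmogorov et al., 1937; Hadeler and Rothe, 1975). The half-turn calculation behind Theorem 3.4(3) is familiar from fronts with a cutoff (Brunet and Derrida, 1997). What is new is that the control problem leads to this phase plane, together with the growth estimates for (3.1), which is not a parabolic equation.

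## 5 Numerical Studies

Both tables evaluate the closed forms above. Table 1 uses a constant delay and the default parameters of Shen and Zou (2021): $r=0.01$, $\mu=0.05$, $\sigma=0.25$, $\alpha=0.08$, $\beta=0.1$, $\lambda=0.1$, $\gamma=0.3$ and $p=0.15$. Over the range shown, a higher correlation makes hedged underwriting more profitable and shortens the critical delay $a^{-1}\log(1+a/k)$.

| $\rho$ | $k$ | Critical delay | $m(\infty)$ for $\delta=1$ | $m(\infty)$ for $\delta=5$ |
|---|---|---|---|---|
| $-0.5$ | 0.062 | 13.5 | 1.09 | 1.70 |
| $0$ | 0.084 | 10.4 | 1.12 | 2.06 |
| $0.5$ | 0.140 | 6.6 | 1.19 | 4.45 |

*Table 1: Impact of the correlation under a constant delay.*

Table 2 takes $a=0$ and compares two delay distributions with the same mean $\delta$. The uniform distribution has twice the threshold of the constant delay, but its multiplier diverges much faster near that threshold.

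| $k/k_*$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Constant, $k_*=1/\delta$ | 1.33 | 2 | 4 | 10 |
| Uniform on $[0,2\delta]$, $k_*=2/\delta$ | 1.83 | 4.81 | 37.6 | 1798 |

*Table 2: The long-run underwriting multiplier $m(\infty)$.*

## 6 Conclusions

The information used by the forward auxiliary process determines where the value lies between the time-consistent and the precommitment values. For booking delays known to the insurer, we have solved the problem and located the boundary between linear and exponential growth. Without a stock risk premium, this boundary is a minimal front speed. Under the KPP condition it equals $2\sqrt{F'(0)}$ in units of the Sharpe ratio, for any risk premium. At a finite threshold, growth is superlinear and can be quadratic or exponential. We have not classified this critical behavior for all delay distributions.

## Appendix A Proofs

The letter $C$ denotes a positive constant that may change from line to line.

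### A.1 Proof of Theorem 3.1

Let $y(t)^2=\mathbb E\int_t^T|u|^2ds$, with $y=0$ after $T$. Subtracting $\mathbb E[Au\mid\mathcal F_t]$ from $Au$ gives, for $\eta>0$,

$$y(t)\le\|Au\|+\sqrt\kappa\int_t^T\|u(s)\|\,ds\le\|Au\|+\sqrt{\kappa\eta}\,y(t)+\sqrt{\kappa T}\,y(t+\eta).$$

Taking $\eta=1/(4\kappa)$ and iterating yields $y(0)\le C\|Au\|$. The operator $A$ is also bounded. Thus $\|Au\|$ is an equivalent Hilbert norm on strategies, and (2.1) has a unique maximizer.

Let $D$ be a square-integrable martingale with $D(0)=0$ and $d\langle D,M_i\rangle=h_i\,dt$. Since $Q_t$ is self-adjoint and $Q_tu(t)$ is $\mathcal F_t$-measurable,

$$\mathbb E[D(T)Au]=\mathbb E\int_0^Tu(t)\cdot\big(h(t)+b\,Q_tD(t)\big)dt.\tag{A.1}$$

Call $D$ *dual* if $h(t)=b\,(1-Q_tD(t))$. In that case $\mathbb E[D(T)Au]=\ell(u)$ for all $u$, so

$$2\ell(u)-\|Au\|^2=\|D(T)\|^2-\|Au-D(T)\|^2.\tag{A.2}$$

As $Q_t$ is a contraction, Picard iteration solves $dD=(1-Q_tD)\,b\cdot dM$ with $D(0)=0$. The solution is dual, and

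$$\frac d{dt}\|D\|^2=\kappa\big(1+\|Q_tD\|^2\big)\le\kappa\big(1+\|D\|^2\big).$$

Hence $H(T)\le e^{\kappa T}-1$. For trivial $\mathbb G$, we have $Q_tD=D$ and $\|D(T)\|^2=e^{\kappa T}-1$. The product rule applied to $e^{\kappa(T-t)}D(t)$ then shows that $u=be^{\kappa(T-t)}(1-D(t-))$ satisfies $Au=D(T)$. So the upper bound is attained.

The choice $u=b$ gives $Ab=b\cdot M(T)$ and the value $\kappa T$. It is optimal if and only if $\mathbb E[Ab\,Au]=\ell(u)$ for all $u$. By (A.1) with $D=b\cdot M$, this means $Q_t(b\cdot M(t))=0$ for a.e. $t$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.**

(a) *Equation (3.1) has a unique continuous solution $w\ge1$ that is bounded for bounded $\tau$. It is nondecreasing in both variables, and $w\le e^{\kappa\tau}$. Each $v=w(\tau,\cdot)$ is Lipschitz and satisfies $v'\le\mathcal Bv$.*

(b) *Let $q\ge0$, and let $V\ge0$ be nondecreasing and locally absolutely continuous on $[0,\infty)$. If $V\ge1$ and $V'+qV\ge\mathcal BV$, then $w\le e^{q\tau}V$. If $V\le1$, $V(0)=0$ and $V'+qV\le\mathcal BV$, then $w\ge e^{q\tau}V$.*

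(c) *Let $v$ be positive, nondecreasing and locally absolutely continuous on $(0,\infty)$. Then $(1/\mathcal Kv)'=F\cdot(1/v)'$. Moreover, $\phi=v/\mathcal Kv$ satisfies $F\le\phi\le1$ and $\phi'=(\phi-F)v'/v$.*

*Proof.* (a) The operator $\mathcal K$ preserves order, is positively homogeneous and fixes constants. It is Lipschitz in the supremum norm on functions with values in a fixed interval $[1,C]$. The Picard iterates started at $1$ therefore increase, stay below $e^{\kappa\tau}$, and converge uniformly for bounded $\tau$. Each iterate is continuous and nondecreasing in both variables. Gronwall's lemma gives uniqueness. The last claim follows from

$$0\le w(\tau,x+h)-w(\tau,x)\le w(\tau+h,x+h)-w(\tau,x)=\int_0^h(\mathcal Bw)(\tau+s,x+s)\,ds.$$

(b) Integrate $e^{q\tau}V(x)$ along the lines on which $\tau-x$ is constant. In the first case it satisfies (3.1) with "$\ge$", so it dominates every iterate. In the second case it satisfies (3.1) with "$\le$", and so does its maximum with $w$. By Gronwall's lemma this maximum equals $w$.

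(c) For $x<x'$, integrate the identity

$$\frac1{v(x'\vee y)}-\frac1{v(x\vee y)}=\int_x^{x'}\mathbf 1_{\{y\le s\}}(1/v)'(s)\,ds$$

against $F(dy)$. This gives the first formula, and the product rule gives the formula for $\phi'$. The bounds follow from $\phi(x)=\int v(x)/v(x\vee y)\,F(dy)$. ∎

*Proof of Theorem 3.2.* All kernels below are bounded by $C^n$. Their integrals have squared norm at most $C^{2n}(2T)^n/n!$. This justifies the series and the exchanges of integration.

We first note that

$$\mathbb E[I_n(g)\mid\mathcal G_t]=I_n(g\mathbf 1_{\{e_n\le t\}}).\tag{A.3}$$

By linearity and density, it suffices to check this when $I_n(g)=\prod_jM_{i_j}(B_j)$ for rectangles $B_j$ with disjoint, ordered time intervals. Split each factor into its part on $\{(s,x):s+x\le t\}$ and a remainder. The first parts are $\mathcal G_t$-measurable. The remainders are centered, mutually independent, and jointly independent of $\mathcal G_t$. Expanding the product gives (A.3).

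The definition of $\mathcal K$ and equation (3.1) can be written, for $s\ge t$, as

$$\int\frac{\hat w_i(t,s)}{\hat w_1(t,s\vee(t+x))}F_i(dx)=1,\qquad\hat w_1(t,s)=1+\int_t^{s\wedge T}\sum_ib_i^2\hat w_i(t',s)\,dt'.\tag{A.4}$$

Define the martingale $D(t)=\sum_nI_n(f_n\mathbf 1_{\{t_n\le t\}})$. By (A.3),

$$Q_tD(t)=\sum_nI_n(f_n\mathbf 1_{\{t_n<t<e_n\}}).$$

The integrand of $D$ with respect to $M_i(dt,dx)$ is

$$b_i\Big[\frac{\hat w_i(t,t)}{\hat w_1(t,t+x)}-\sum_nI_n\Big(f_n\mathbf 1_{\{t_n<t<e_n\}}\frac{\hat w_i(t,e_n)}{\hat w_1(t,e_n\vee(t+x))}\Big)\Big].$$

Its integral against $F_i(dx)$ is $d\langle D,M_i\rangle/dt$. By (A.4) this equals $b_i(1-Q_tD(t))$, so $D$ is dual.

Let $u=\theta u^*$, with $u^*$ given by (3.2). The definition of $f_n$ gives

$$\int_0^Tu\cdot dM=\sum_nI_n\big(f_n\hat w_1(t_n,e_n)\big).$$

By (A.3), $Q_t$ removes the deterministic term of (3.2) and leaves the series unchanged. The second identity in (A.4) then gives

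$$\int_0^Tb\cdot Q_tu(t)\,dt=-\sum_nI_n\big(f_n(\hat w_1(t_n,e_n)-1)\big).$$

Adding the two displays, we obtain $Au=D(T)$. By (A.2), $u$ attains (2.1), and $H(T)=\|D(T)\|^2=\ell(u)$. Finally, $\mathbb Eu_1(t)=b_1$ and $\mathbb Eu_2(t)=b_2m(T-t)$, which proves (3.3). ∎

### A.3 Three Lemmas on Equation (3.4)

The right side of (3.4) is locally Lipschitz in $\phi>0$, uniformly in $x$. The usual comparison and continuous dependence theorems therefore apply. Let $\phi_\varepsilon$ be the solution with $\phi_\varepsilon(0)=\varepsilon\in(0,1]$.

The factor $a-q+k/\phi_\varepsilon$ stays positive. Indeed, it is at least $\kappa-q$ while $\phi_\varepsilon\le1$, and a level at which it vanishes is a constant solution. Thus $\phi_\varepsilon'$ has the sign of $\phi_\varepsilon-F$.

We say that a solution *falls* if $\phi(x)<F(x)$ for some $x$, and *escapes* if $\phi(x)>1$ for some $x$. After falling, it decreases at a rate bounded away from zero and reaches $0$ at a finite point. After escaping, it stays above $1$. A solution that does not fall is global and satisfies

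$$\phi\ge F,\qquad0\le\phi'\le a\phi+k.\tag{A.5}$$

We also use $G_q(y)=\int_0^y(a-q+k/s)^{-1}ds$ for $y\in[0,1]$. Solutions with values in $(0,1]$ satisfy $G_q(\phi)'=\phi-F$.

**Lemma A.2.**

(a) *On any half-line, (3.4) has at most one solution with values in $(0,1]$.*

(b) *The pair $(q,k)$ is stable if and only if some $\phi_\varepsilon$ falls.*

(c) *If $(q,k)$ is stable, then $w(\tau,x)\le e^{q\tau}V(x)$ for a finite function $V$.*

(d) *We have $m(\infty)<\infty$ if and only if $(0,k)$ is stable, and then $m(\infty)=1/\phi(0)$.*

*Proof.* (a) Such solutions do not fall, so they tend to $1$. If $\phi>\tilde\phi$ were two of them, $G_q(\phi)-G_q(\tilde\phi)$ would be positive and increasing, yet tend to $0$.

(b) If the pair is stable, then by (a) every solution starting below $\phi(0)$ falls. Conversely, the initial values that fall and those that escape form disjoint, relatively open subsets of $(0,1]$. The value $1$ does not fall, since the constant $1$ is a subsolution. If some value falls, connectedness gives a value that neither falls nor escapes.

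(c) Put $V(x)=\exp\int_0^x(a-q+k/\phi)$, which increases to infinity. By Lemma A.1(c),

$$(\phi/V)'=F\cdot(1/V)'=(1/\mathcal KV)'.$$

Both $\phi/V$ and $1/\mathcal KV$ vanish at infinity, so $\mathcal KV=V/\phi$. Hence $V'+qV=\mathcal BV$, and Lemma A.1(b) applies.

(d) If $(0,k)$ is stable, the proof of (c) gives $m\le\mathcal KV(0)=1/\phi(0)$.

Conversely, suppose $m(\infty)<\infty$, and let $v=\lim_{\tau\to\infty}w(\tau,\cdot)$, with values in $[1,\infty]$. Then $\int v^{-1}dF=1/m(\infty)>0$. So there is $x_0$ with $F(x_0)>0$ and $v(x_0)<\infty$. For $x\ge x_0$, Lemma A.1 gives $\partial_xw\le(a+k/F(x_0))w$. Hence $v$ is finite everywhere. Monotone convergence in (3.1) yields $v(0)=1$ and $v'=\mathcal Bv$. By Lemma A.1(c), $v/\mathcal Kv$ solves (3.4) with $q=0$. It takes values in $(0,1]$ and starts at $1/m(\infty)$. ∎

A *$q$-barrier* is a Lipschitz function $\chi:[0,x_1]\to[0,1]$, positive on $(0,x_1]$, such that

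$$\chi(0)=0,\qquad\chi(x_1)=1,\qquad\chi'\le(\chi-F)(a-q+k/\chi).$$

**Lemma A.3.** *Let $0<q<\kappa$ and $0<c<k$. Suppose that $F(x)\le Cx$ and that some $q$-barrier satisfies $\chi(x)\ge cx$ near $0$. Then $m(\tau)\ge C^{-1}e^{qc\tau/k}$.*

*Proof.* Put

$$V(x)=\exp\Big(-\int_{x\wedge x_1}^{x_1}(a-q+k/\chi)\Big).$$

This function is nondecreasing and at most $1$. It satisfies $V(0)=0$ because $\chi(x)\le Cx$, and $V(x)\ge C^{-1}(x^{k/c}\wedge1)$.

On $(0,x_1]$, we have $(\chi/V)'\le F\cdot(1/V)'=(1/\mathcal KV)'$. Both $\chi/V$ and $1/\mathcal KV$ equal $1$ at $x_1$. Therefore $V/\chi\le\mathcal KV$, and $V'+qV\le\mathcal BV$. For $x>x_1$, the last inequality reads $q\le\kappa$.

Lemma A.1(b) now gives $w\ge\max(1,e^{q\tau}V)$. With $h=e^{-qc\tau/k}$,

$$\frac1{m(\tau)}\le Ce^{-q\tau}+C\int\min\{1,(h/x)^{k/c}\}F(dx)=Ce^{-q\tau}+C\int_0^1F(hs^{-c/k})\,ds\le Ch.\qquad∎$$

**Lemma A.4.** *Let $\nu>0$.*

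(a) *Suppose that $F(x)\ge\nu x$ on $[0,x_1]$, where $x_1>0$, and that $k':=k+a\nu x_1<4\nu$. Then $m(\infty)\le\Theta(k'/(4\nu))/(\nu x_1)$.*

(b) *Suppose that $F(x)\le\nu x$ for all $x$. If $k<4\nu$, then $m(\infty)\ge\Theta(k/(4\nu))$. If $k=4\nu$, then $\liminf_{\tau\to\infty}\tau^{-1}\log m(\tau)\ge\nu/12$.*

*Proof.* For $0<k'<4\nu$, consider

$$\psi'=k'(1-\nu x/\psi),\qquad\psi(0)=\varepsilon.\tag{A.6}$$

Write $k'=4\nu\sin^2\vartheta$ with $\vartheta$ acute, and put $\omega=\nu\sin2\vartheta$. The solution is parametrized by

$$x(s)=\varepsilon\omega^{-1}e^{k's/2}\sin\omega s,\qquad\psi=\dot x(s).$$

Since $\psi/x=k'/2+\omega\cot\omega s$, the function $\psi$ increases until $\omega s=2\vartheta$. There it attains its maximum

$$\varepsilon e^{2\vartheta\tan\vartheta}=\varepsilon\,\Theta(k'/(4\nu))$$

and crosses the line $\nu x$ with slope zero.

(a) Choose $\varepsilon$ so that this maximum is less than $\nu x_1$. The crossing then occurs before $x_1$. Suppose that $\phi_\varepsilon$, taken with $q=0$, does not fall. It is a subsolution of (A.6) as long as $x\le x_1$ and $\phi_\varepsilon\le\nu x_1$. Hence $\phi_\varepsilon\le\psi$ until just after the crossing, where $\psi<\nu x\le F$. This is a contradiction. So all such $\phi_\varepsilon$ fall, and Lemma A.2 gives the bound.

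(b) Let $k<4\nu$. We may assume $m(\infty)<\infty$. The solution $\phi$ of Lemma A.2(d) satisfies $\phi\ge F$, so it is a supersolution of (A.6) with $k'=k$ and $\varepsilon=\phi(0)$. Since $\phi\le1$, we get $\phi(0)\,\Theta(k/(4\nu))\le1$.

Now let $k=4\nu$. With $s=\nu x$, take $\chi=2s-s^2/2$ until it reaches $1$, which happens before $s=1$. Then $\chi\ge F$, and

$$k(1-F/\chi)-\chi'\ge\frac{4\nu(2-s)}{4-s}-\nu(2-s)=\frac{\nu s(2-s)}{4-s}\ge\frac\nu6\,\chi.$$

Thus $\chi$ is a $(\nu/6)$-barrier. Apply Lemma A.3 and let $c\uparrow2\nu$. ∎

### A.4 Proof of Theorem 3.3

*The threshold, and parts 1 and 2.* Take $q=0$. Falling persists under small changes of $k$. A solution that does not fall is a subsolution for every larger $k$. By Lemma A.2(b), the stable values of $k$ therefore form an interval $(0,k_*)$.

If $k$ is unstable, (A.5) gives $F(x)\le(\varepsilon+kx)e^{ax}$ for all $\varepsilon\in(0,1]$. Hence $F(x)\le kxe^{ax}$. This fails for small $k$, so $k_*>0$. It also shows that $F(x)\le Cx$ whenever $k_*<\infty$. Conversely, $F(x)\le Cx$ implies $k_*\le4C$ by Lemma A.4(b).

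Parts 1 and 2 follow from Lemma A.2(d) and (3.3). For the other parts it suffices to study $m$, because $k\,m(T-1)\le H(T)\le\kappa T\,m(T)$ for $T\ge1$.

*Part 3.* Let $K=\sqrt{k/k_*}>1$ and $\eta=k(1-1/K)/2$. Let $\phi_\varepsilon$ be the solutions for the unstable pair $(0,k_*)$, and put $\chi_\varepsilon=K\phi_\varepsilon+\eta x$. Since $Kk_*=k/K$,

$$\chi_\varepsilon'=aK(\phi_\varepsilon-F)+k\Big(1-\frac F{K\phi_\varepsilon}\Big)-\eta\le(\chi_\varepsilon-F)\Big(a+\frac k{\chi_\varepsilon}\Big)-\eta.$$

By (A.5), as $\varepsilon\downarrow0$ these functions decrease locally uniformly to a locally Lipschitz function $\chi$ with $\chi(0)=0$ and $\chi\ge\eta x$. The inequality passes to the limit in integrated form on compact subsets of $(0,\infty)$. Stop $\chi$ when it reaches $1$. As $\chi-F\le1$, it is an $\eta$-barrier. Lemma A.3 applies with $q=c=\eta$.

*Part 4, lower bound.* We have $\nu<\infty$ because $F(x)\le Cx$. If $\nu>0$, Lemma A.4(a), applied with slopes increasing to $\nu$ and with $x_1\downarrow0$, gives $k_*\ge4\nu$. So $k>4\nu$ in all cases. Put

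$$c_\pm=\frac k2\Big(1\pm\sqrt{1-4\nu/k}\Big).$$

We may assume $\Lambda>0$. Fix $0<q<q'<\Lambda$ and $c\in(c_-,c_+)$. Then $c<k(1-\nu/c)$, and in particular $c>\nu$. Hence, for both $q$ and $q'$, the function $cx$ is a subsolution of (3.4) on some interval $(0,x_c]$.

Both pairs are unstable. Let $\psi_q$ and $\psi_{q'}$ be the limits of the corresponding $\phi_\varepsilon$ as $\varepsilon\downarrow0$. They vanish at $0$, satisfy (A.5), and are at least $cx$ on $[0,x_c]$. They are therefore positive solutions of their equations on $(0,\infty)$. Comparison of the $\phi_\varepsilon$ gives $\psi_q\ge\psi_{q'}$.

Suppose that $\psi_q$ never reaches $1$. Then both functions tend to $1$, and

$$G_{q'}(\psi_q)'\ge\psi_q-F\ge\psi_{q'}-F=G_{q'}(\psi_{q'})'.$$

The first inequality is strict near $0$, where $\psi_q\ge cx>F$. Integration over $(0,\infty)$ gives $G_{q'}(1)>G_{q'}(1)$, a contradiction. So $\psi_q$ reaches $1$ and provides a $q$-barrier. Applying Lemma A.3 and letting $q\uparrow\Lambda$ and $c\uparrow c_+$, we obtain

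$$\liminf_{\tau\to\infty}\tau^{-1}\log m(\tau)\ge\Lambda c_+/k.$$

*Part 4, upper bound.* Lemmas A.1(a) and A.2(c) give

$$\limsup_{\tau\to\infty}\tau^{-1}\log w(\tau,x)\le\Lambda\quad\text{for every }x.\tag{A.7}$$

If $\nu=0$, then $c_+=k$. The claim then follows from $m(\tau)\le w(\tau,x)/F(x)$ for any $x$ with $F(x)>0$.

Let $\nu>0$. Fix $\nu'\in(0,\nu)$ and $x_1>0$ such that $F(x)\ge\nu'x$ on $[0,x_1]$. Put

$$k'=k+2a\kappa x_1,\qquad\zeta_\pm=\tfrac12\big(1\pm\sqrt{1-4\nu'/k'}\big),$$

so that $\zeta_++\zeta_-=1$ and $k'\zeta_+\zeta_-=\nu'$. Take $\tau$ so large that $\varepsilon:=1/m(\tau)\le\kappa x_1$. Write $v=w(\tau,\cdot)$, $g=v'/v$ and $\phi=v/\mathcal Kv$. By Lemma A.1,

$$\phi(0)=\varepsilon,\qquad\phi'=(\phi-F)g,\qquad0\le\phi g\le a\phi+k\le\kappa.$$

On $[0,x_1]$, it follows that $\phi\le2\kappa x_1$, and hence that $\phi g\le k'$. Consequently,

$$(\phi-k'\zeta_+x)'\le(\phi-\nu'x)g-\zeta_+\phi g=\zeta_-g\,(\phi-k'\zeta_+x).$$

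Since $v(0)=1$, this gives $\phi-k'\zeta_+x\le\varepsilon v^{\zeta_-}$. Multiplying by $\zeta_-$ and using $v\ge1$, we find

$$\phi'\le(\phi-\nu'x)g\le(\zeta_+\phi+\varepsilon v^{\zeta_+})g.$$

Thus $(\phi v^{-\zeta_+})'\le\varepsilon g$, and $\phi\le\varepsilon v^{\zeta_+}(1+\log v)$. As $\phi(x_1)\ge F(x_1)>0$,

$$m(\tau)\le\frac{w(\tau,x_1)^{\zeta_+}\big(1+\log w(\tau,x_1)\big)}{F(x_1)}.$$

By (A.7), $\limsup\tau^{-1}\log m(\tau)\le\Lambda\zeta_+$. Letting $x_1\downarrow0$ and $\nu'\uparrow\nu$ gives $\zeta_+\to c_+/k$, which completes the proof. ∎

### A.5 Proof of Theorem 3.4

*Part 1.* Take $a=q=0$ and $k=c^2$. The substitution $\phi(U)=cU'$ turns the front equation into $\phi\phi'=k(\phi-F)$, which is (3.4).

Suppose that a front exists. We cannot have $F(U)\equiv0$, since $U'$ would then grow exponentially. Hence $(U'-cU)'=-F(U)$ is eventually below a negative constant. As $U'>0$, this forces $U(+\infty)=\infty$.

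Let $x_0=U(-\infty)\ge0$. Then $\phi$ is a positive bounded solution on $(x_0,\infty)$. It cannot fall. It cannot escape either, since it would then grow at least linearly. So it is nondecreasing with values in $(0,1]$. Because $U$ is bounded below, $\inf U'=0$, and so $\phi(x_0+)=0$. By Lemma A.2(a), no solution $[0,\infty)\to(0,1]$ exists. Thus $k\ge k_*$.

Conversely, let $k\ge k_*$, and choose $x_1>0$ with $F(x_1)>0$. Solutions started at $x_1$ below $F(x_1)$ fall. The connectedness argument of Lemma A.2(b) therefore gives a solution $\phi:[x_1,\infty)\to(0,1]$.

Continue it backward within $[0,\infty)$ as long as it is positive. It stays between $F$ and $1$, since otherwise it would have fallen or escaped. It is therefore nondecreasing. Since $(0,k)$ is unstable, $\phi(x_0+)=0$ for some $x_0\ge0$. From $\phi'\le k$ we get $\phi(x)\le k(x-x_0)$. Hence $cU'=\phi(U)$ has a solution $U:\mathbb R\to(x_0,\infty)$, and this solution is a front.

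*Part 2.* Lemma A.4(a) gives $k_*\ge4\nu$, as in Appendix A.4. Lemma A.4(b) gives $k_*\le4\nu$ and the bound on the growth rate.

*Part 3.* The lower bound is Lemma A.4(b). For $a=0$ and uniform $F$, Lemma A.4(a) with $x_1=1/\nu$ gives equality.

For the expansion, let $\Delta=4\nu-k$ be small. Apply Lemma A.4(a) with $x_1=\Delta^2$ and the slope $\nu'=\nu-Cx_1$. Then $k'/(4\nu')=k/(4\nu)+O(\Delta^2)<1$, and

$$\log\Theta\Big(\frac k{4\nu}\Big)\le\log m(\infty)\le\log\Theta\Big(\frac{k'}{4\nu'}\Big)+O\Big(\log\frac1\Delta\Big).$$

As $s\uparrow1$, we have $\log\Theta(s)=\pi\sqrt{s/(1-s)}+O(1)$. Changing $s=k/(4\nu)$ by $O(\Delta^2)$ changes the square root by $O(\Delta^{1/2})$. The expansion follows. ∎
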